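\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathrm d}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Ren}{\mathsf R}
\newcommand{\K}{\mathsf K}
\newcommand{\bP}{\boldsymbol P}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\Hp}{H^{\mathsf p}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
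\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmid}{\mathbin{\|}}
\newcommand{\deq}{\coloneqq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\title{Ballistic Acceleration Away from Equilibrium:\\
Fast-Forwarding and Harnack Inequalities\\ for Underdamped Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex potentials, underdamped Langevin dynamics (ULD) at low friction reaches equilibrium in the square root of the time needed by the overdamped diffusion. Results of this type compare an evolving law with the stationary one. The known Harnack inequalities between two evolving laws decay only when the friction exceeds the square root of the smoothness constant, and at such friction there is no acceleration.

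We prove two comparison theorems that hold at every friction. First, ULD \emph{fast-forwards the entire overdamped semigroup}: from an initial law of relative entropy at most $K$, running ULD for time $O(\sqrt{K\tau}/\eps)$ produces the overdamped law at time $\tau$, up to KL divergence $\eps^2$. Second, ULD satisfies Harnack inequalities of every R\'enyi order, under which two initial laws merge in a time linear in their distance. Both theorems hold for all convex $C^2$ potentials with universal constants. They use no upper bound on the Hessian and no isoperimetric inequality. The first is sharp, and the KL form of the second is sharp up to one logarithm. As an application, for a $\beta$-smooth convex potential, the overdamped law at time $\tau$ can be sampled with a number of gradient queries that grows as $(\beta\tau)^{2/3}$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

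\section{Introduction}

Most gradient-based methods for sampling from $\pi\propto e^{-V}$ on $\R^d$ come from one of two diffusions, the overdamped and the underdamped Langevin diffusion:
\begin{align}
\D Y_t&=-\nabla V(Y_t)\,\D t+\sqrt2\,\D B_t\,,\tag{$\mathsf{LD}$}\label{LD}\\
\D X_t&=P_t\,\D t\,,\qquad \D P_t=-(\nabla V(X_t)+\gamma P_t)\,\D t+\sqrt{2\gamma}\,\D B_t\,.\tag{$\mathsf{ULD}$}\label{ULD}
\end{align}
We write $Q_t$ and $\bP_t$ for their transition kernels. Their stationary laws are $\pi$ and $\bpi\deq\pi\otimes\cN$, where $\cN$ is the standard Gaussian. In this paper $V$ is always convex.

\paragraph*{Acceleration toward equilibrium.}
If $\pi$ has Poincar\'e or log-Sobolev constant $1/\alpha$, then \ref{LD} relaxes in time $1/\alpha$. With the low friction $\gamma\asymp\sqrt\alpha$, \ref{ULD} relaxes in time $1/\sqrt\alpha$ \cite{CLW23,Lu26}. Altschuler, Chewi, and Zhang \cite{ACZ26} turned this ballistic speed-up into a sampler whose cost is sublinear in the condition number, and faster samplers have followed \cite{CCRZ26,CCLZ26}. These results say that the two diffusions have the same limit and that one gets there sooner. They do not describe the law of \ref{ULD} before it has mixed.

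\paragraph*{Comparing two evolving laws.}
For \ref{LD}, convexity gives much more than mixing. Wang's Harnack inequality \cite{Wan97}, in its dual form \cite{AC25}, bounds the R\'enyi divergence between any two solutions:
\begin{equation}\label{eq:wang}
\Ren_q(\delta_xQ_\tau\mmid\delta_{\bar x}Q_\tau)\le\frac{q\,|x-\bar x|^2}{4\tau}\,.
\end{equation}
The analysis in \cite{ACZ26} is built on a counterpart for \ref{ULD}. If $0\preceq\nabla^2V\preceq\beta I$, $\gamma\ge\sqrt{32\beta}$, and $\gamma T\ge1$, then their Theorem 3.2 gives
\begin{equation}\label{eq:acz}
\Ren_q(\delta_{x,p}\bP_T\mmid\delta_{\bar x,\bar p}\bP_T)\lesssim q\,\Bigl\{\frac{\gamma\,|x-\bar x|^2}{T}+\frac{|p-\bar p|^2}{\gamma T}\Bigr\}\,.
\end{equation}
This bound is diffusive: two points at distance $R$ are guaranteed to merge only after time $\sqrt\beta R^2$. Below the friction threshold, the coefficient of $|x-\bar x|^2$ in their bound stays of order $\beta^{3/2}/\gamma$ however large $T$ is. The reason is that synchronously coupled trajectories need not contract at low friction. So the two-point theory loses its decay in the regime where acceleration occurs.

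\subsection{Contribution}

We show that, for every convex potential and every friction, \ref{ULD} at time $T\gg1/\gamma$ behaves in law like \ref{LD} at time $T/\gamma$. The error depends on the initial law $\bmu$ through one number:
\begin{equation}\label{eq:K}
\K(\bmu)\deq\begin{cases}d+V(x)-\min V+\frac12|p|^2&\text{if $\bmu=\delta_{x,p}$ is a point mass,}\\ \KL(\bmu\mmid\bpi)&\text{otherwise.}\end{cases}
\end{equation}
Below, $\mu$ and $\nu$ are the position marginals of $\bmu$ and $\bnu$, and $\lesssim$ hides only universal constants.

\subsubsection{Fast-forwarding the overdamped semigroup}

\begin{theorem}[Informal version of Theorem~\ref{thm:ff}]
For every convex $V$ and every $\tau>0$, \ref{ULD} run for time $T\ge\sqrt{10\tau}$ with friction $\gamma=T/\tau$ satisfies
\[
\KL(\bmu\bP_T\mmid\mu Q_\tau\otimes\cN)\lesssim\frac{\K(\bmu)\,\tau}{T^2}\,.
\]
\end{theorem}

Thus time $T\asymp\sqrt{\K(\bmu)\,\tau}/\eps$ suffices for error $\eps^2$. The horizon $\tau$ is arbitrary, and $\mu Q_\tau$ may be very far from $\pi$. The square-root speed-up therefore applies to the whole evolution, and convergence to $\pi$ is the case of large $\tau$.

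The theorem is also a Smoluchowski--Kramers approximation that is uniform over convex potentials. It does not need the friction to dominate the oscillation frequency $\sqrt\beta$, so individual trajectories may be far from overdamped. In Wasserstein distance we obtain the error $O(\sqrt{\K(\bmu)}/\gamma)$, uniformly in time. Both error bounds are attained (Example~\ref{ex:sharp}).

\subsubsection{Harnack inequalities at every friction}

\begin{theorem}[Informal version of Theorem~\ref{thm:harnack}]
For every convex $V$, every $\gamma>0$, and every $T\ge10/\gamma$,
\[
\KL(\bmu\bP_T\mmid\bnu\bP_T)\lesssim\frac{\gamma\,W_2^2(\mu,\nu)}{T}+\frac{\K(\bmu)+\K(\bnu)}{\gamma T}\,\mathrm{polylog}(\gamma T)\,.
\]
For point masses, $\Ren_q$ is at most $q$ times this bound once $\gamma T\gtrsim q^2\log(2q)$.
\end{theorem}

This has the form of \eqref{eq:acz}, with $|p-\bar p|^2$ replaced by the initial free energies and with no condition linking $\gamma$ to $\beta$. We may now optimize the friction. Two laws at distance $R$ with $\K\le K$ come within divergence $\eps^2$ in time $\widetilde O(R\sqrt K/\eps^2)$, which is linear in $R$. Some remainder of this kind is necessary in a bound that is free of $\beta$ (Remark~\ref{rem:remainder}). Because of the remainder, \eqref{eq:acz} is still the better bound for nearby points at high friction.

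\subsubsection{Application to sampling}

The Euler scheme for \ref{LD} needs step size $O(1/\beta)$, hence at least of order $\beta\tau$ gradient queries to reach time $\tau$. In \S\ref{sec:app} we combine fast-forwarding with the simulation method of \cite{CCRZ26}. At constant accuracy and constant initial entropy, we sample from $\mu Q_\tau$ in total variation with $\widetilde O(1+(\beta\tau)^{2/3}d^{1/3})$ queries. We do not claim that this exponent is optimal, and we make no new claim about sampling from $\pi$ itself.

\subsection{Techniques}

\paragraph*{Starting point.}
We couple position marginals optimally at each time, and never couple trajectories. Lu \cite{Lu26} and Li and Lu \cite{LL26b} proved a second-order differential inequality for the squared Wasserstein distance from the position marginal of \ref{ULD} to a \emph{fixed} measure. Our task is to handle a moving measure, and then to pass from Wasserstein distance to KL divergence without any smoothness constant.

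\paragraph*{An error that does not accumulate.}
Integrating the second-order inequality once gives a first-order inequality with memory. We add it to the evolution variational inequality of \ref{LD}, run on a slightly delayed clock. The errors due to inertia then cancel against the dissipated entropy, and only an initial layer remains. Separately, we show that the dissipation per unit time decays like $1/T$. Restarting the comparison at time $T/2$ leaves an error small enough to convert into KL divergence.

\paragraph*{Shifting along optimal transport maps.}
For the Harnack inequality we follow \cite{ATW06,ACZ26} in steering an auxiliary process from one solution to the other. Our shift pushes each particle along the current Brenier map. A weak shift acts for most of the time. It follows the target on a slightly slower clock, which makes the entropy difference decay along with the distance. In the last step the friction $\lambda$ and the stiffness $\lambda^2$ blow up together, as in \cite{ACZ26}. This drives both laws to a common law with Gaussian momentum, and we reverse one of the two paths in time.

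\subsection{Related work}

\paragraph*{Harnack inequalities.}
Guillin and Wang \cite{GW12} proved Harnack inequalities for degenerate diffusions, and \cite{ACZ26} obtained the decaying bound \eqref{eq:acz}. Habring and Nagler \cite{HN26} proved a decaying KL bound for potentials that are strongly convex outside a ball. They too assume a bounded Hessian and $\gamma\gtrsim\sqrt\beta$. We know of no earlier decaying Harnack inequality for general convex $V$ at low friction with constants independent of the smoothness.

\paragraph*{Accelerated hypocoercivity.}
The $L^2$ theory is due to \cite{CLW23}, with an interpretation through lifts in \cite{EL26}. The entropic theory began with \cite{Lu26}; see also \cite{LL26a,BN26}. The closest work to ours in method is \cite{LL26b}, which contains the fixed-target inequality \eqref{eq:evi}. Our Lyapunov functions are variants of Lu's modified entropy, and our passage to R\'enyi divergences uses the forward--backward interpolation that appears in \cite{LL26a}. The convergence theorems in these papers measure the distance to $\bpi$.

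\paragraph*{Overdamped limits.}
The limit $\gamma\to\infty$ for a fixed potential is classical \cite{Nel67}; see \cite{CT22,Bla26} for quantitative results in other settings. The estimates that we know of have constants depending on the force field. Adding two evolution variational inequalities is a standard device in the numerical analysis of gradient flows \cite{NSV00,AGS08}. We take the term fast-forwarding from \cite{AS19}, where a quantum walk simulates $\tau$ steps of a reversible chain in about $\sqrt\tau$ steps.

\section{Preliminaries}\label{sec:prelim}

\begin{assumption}\label{as}
$V\in C^2(\R^d)$ is convex and $e^{-V}$ is integrable. We normalize $\min V=0$.
\end{assumption}

All laws have finite second moments. We write $W=W_2$ and $F(\rho)\deq\KL(\rho\mmid\pi)$. We use the following standard facts \cite[Chapters 9 and 11]{AGS08}. The functional $F$ is convex along $W$-geodesics, $Q_t$ is a contraction for $W$, and if $F(\sigma)<\infty$ then
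\begin{align}
\tfrac12W^2(\sigma Q_t,\rho)-\tfrac12W^2(\sigma,\rho)&\le t\,\bigl(F(\rho)-F(\sigma Q_t)\bigr)\,,\label{eq:odevi}\\
W^2(\sigma,\sigma Q_t)&\le t\,\bigl(F(\sigma)-F(\sigma Q_t)\bigr)\,.\label{eq:odspeed}
\end{align}
It\^o's formula and convexity also give
\begin{equation}\label{eq:odpoint}
W^2(\delta_x,\delta_xQ_t)\le2t\,(d+V(x))\,.
\end{equation}

\paragraph*{Reductions.}
The process $(\gamma X_{t/\gamma},P_{t/\gamma})$ solves \ref{ULD} with friction $1$ and the convex potential $V(\cdot/\gamma)$. Under this scaling, $W$ becomes $\gamma W$ and $\K$ is unchanged. The time $T$ of \ref{ULD} and the time $T/\gamma$ of \ref{LD} both become $\gamma T$. \emph{In all lemmas and proofs of \S\S\ref{sec:prelim}--\ref{sec:harnack} we therefore take $\gamma=1$.} We also take $V$ smooth with bounded derivatives of every order $\ge2$. No constant depends on these bounds, and \S\ref{app:approx} removes them.

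\subsection{Controlled curves and their cost}

Let $\cT$ be the set of smooth functions that are bounded together with all their derivatives and have a positive infimum. A law $f$ on $\R^{2d}$ is \emph{regular} if $h\deq\D f/\D\bpi\in\cT$. For such $f$, with position marginal $\rho$, put
\[
H\deq\KL(f\mmid\bpi)\,,\qquad\Hp\deq H-F(\rho)=\KL(f\mmid\rho\otimes\cN)\,,\qquad s\deq\nabla_p\log h\,,\qquad J\deq\norm s^2\,.
\]
Here $\norm\cdot$ and $\ip{\cdot,\cdot}$ refer to $L^2(f)$. Let $m(x)\deq\E_f[P\mid X=x]=\E_f[s\mid X=x]$. The Gaussian transport and log-Sobolev inequalities give
\begin{equation}\label{eq:mHJ}
\norm m^2\le2\Hp\le J\,.
\end{equation}

\begin{defin}[Regular curves]
A regular curve is a continuous family of laws $f_t=h_t\bpi$ on a compact time interval, with $\inf_{t,z}h_t(z)>0$, that solves
\begin{equation}\label{eq:curve}
\partial_tf+p\cdot\nabla_xf+\dv_p\bigl((a-\nabla V)f\bigr)=0
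\end{equation}
for a vector field $a_t(x,p)$. The interval must split into finitely many pieces, on each of which $h$, $a$, and all their $(x,p)$-derivatives are bounded and jointly continuous. The \emph{control} is $u\deq a+s$. The curve is \emph{free} if $u=0$, that is, if $f_t=f_0\bP_t$.
\end{defin}

The stochastic flow of \ref{ULD} has bounded derivatives on bounded time intervals. Hence $\bP_t$ preserves $\cT$, and so does its adjoint, which is its conjugate by $p\mapsto-p$. The same holds with friction $\lambda$ and potential $V+U$ for $U\in C_c^\infty$. From a regular law, that dynamics gives a regular curve with $a=-\lambda s-\nabla U$. Along any regular curve,
\begin{equation}\label{eq:balance}
H'=\ip{a,s}=-J+\ip{u,s}\,,\qquad W(\rho_t,\rho_{t'})\le\int_t^{t'}\norm{m_r}\,\D r\,.
\end{equation}

We measure the cost of moving from $f$ to $g$ in time $T$ by
\[
\cC_T(f\to g)\deq\sup_{\varphi\in\cT}\Bigl\{\int\log\varphi\,\D g-\int\log\bP_T\varphi\,\D f\Bigr\}\,,
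\]
and define $\cC^Q_T$ on $\R^d$ in the same way with $Q_T$. Parts (a) and (b) below are dual forms of the shifted chain rule \cite{AC25} and of Girsanov's bound; the computation in (b) is Fleming's logarithmic transform.

\begin{lemma}[Cost]\label{lem:cost}\mbox{}
\begin{enumerate}
\item[(a)] $\KL(g\mmid f\bP_T)\le\cC_T(f\to g)$, and $\cC_{S+T}(f\to f'')\le\cC_S(f\to f')+\cC_T(f'\to f'')$. The cost is lower semicontinuous in $(T,f,g)$ for weak convergence. The same holds for $\cC^Q$.
\item[(b)] Along a regular curve, $\cC_T(f_0\to f_T)\le\frac14\int_0^T\norm{u_t}^2\,\D t$.
\item[(c)] $\cC^Q_t(\rho\to\sigma Q_t)\le W^2(\rho,\sigma)/(4t)$. If $F(\sigma)<\infty$, then $\cC^Q_t(\sigma Q_t\to\sigma)\le F(\sigma)-F(\sigma Q_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim follows from the Donsker--Varadhan formula and Jensen's inequality. For the second, add and subtract $\int\log\bP_T\varphi\,\D f'$ and use $\bP_T\varphi\in\cT$. The cost is a supremum of continuous functions, hence lower semicontinuous.

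(b) Let $\psi_t\deq\log\bP_{T-t}\varphi$. The backward equation, \eqref{eq:curve}, and integration by parts in $p$ give
\begin{equation}\label{eq:fleming}
\frac{\D}{\D t}\int\psi_t\,\D f_t=\ip{u_t,\nabla_p\psi_t}-\norm{\nabla_p\psi_t}^2\le\tfrac14\norm{u_t}^2\,.
\end{equation}

(c) The case $q=1$ of \eqref{eq:wang} says $Q_t\log\varphi(y)\le\log Q_t\varphi(x)+|x-y|^2/(4t)$. Integrating over an optimal coupling gives the first bound. For the second, write $\sigma=k\pi$, and draw $Y\sim\sigma$ and $X\sim\delta_YQ_t$. By reversibility, the law of $Y$ given $X$ has density $k/Q_tk(X)$ with respect to $\delta_XQ_t$. The Donsker--Varadhan inequality, applied conditionally on $X$, gives
\[
\E\log\varphi(Y)-\E\log Q_t\varphi(X)\le\E\log k(Y)-\E\log Q_tk(X)=F(\sigma)-F(\sigma Q_t)\,.\qedhere
\]
\end{proof}

\subsection{Second variation of the Wasserstein distance}

In the next lemma $(X,Y)$ is the optimal coupling of the two measures being compared, and $\xi\deq X-Y$. Both measures have densities, so $\xi$ is a function of $X$ and also a function of $Y$. Quantities with a tilde belong to the second curve and are paired with $\xi$ through $Y$.

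\begin{lemma}[Second variation]\label{lem:second}
Let $(f_t)$ be a regular curve. In both cases below $D$ is $C^1$, and the bound on $D''$ holds in distributions.
\begin{enumerate}
\item[(a)] Let $F(\sigma)<\infty$ and $D(t)\deq\frac12W^2(\rho_t,\sigma)$. Then $D'=\ip{\xi,m}$ and
\begin{equation}\label{eq:evi}
D''\le\ip{\xi,a}+F(\sigma)-H+3\Hp\,.
\end{equation}
\item[(b)] Let $(g_r)$ be a second regular curve, and let $r(t)$ be smooth with $\theta\deq r'\in[0,1]$. Put $D(t)\deq\frac12W^2(\rho_t,\tilde\rho_{r(t)})$. Then $D'=\ip{\xi,m}-\theta\ip{\xi,\tilde m}$ and
\begin{equation}\label{eq:two}
D''\le\ip{\xi,a}-\theta^2\ip{\xi,\tilde a}-\theta'\ip{\xi,\tilde m}-(1-\theta^2)\bigl(F(\rho)-F(\tilde\rho)\bigr)+2J+2\tilde J\,.
\end{equation}
\end{enumerate}
\end{lemma}

Part (a) is \cite[(1.26)]{LL26b}. We prove both parts in \S\ref{app:second}, following the method of \cite{Lu26}. For a free curve, $\ip{\xi,a}=-D'$ in \eqref{eq:evi}.

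\subsection{Available free energy}

The following quantity is the free energy that $f$ can release at distance of order $\sqrt\tau$:
\[
G_\tau(f)\deq\sup_\sigma\Bigl\{H(f)-F(\sigma)-\frac{W^2(\rho,\sigma)}{2\tau}\Bigr\}\,,\qquad G\deq G_1\,.
\]

\begin{lemma}[Available free energy]\label{lem:G}
Let $\tau\ge1$, let $f$ be regular, and let $(f_t)$ be a regular curve.
\begin{enumerate}
\item[(a)] $\Hp\le G\le G_\tau\le\min\{H,\tau G\}$.
\item[(b)] $F(\rho)-F(\rho Q_1)\le2G(f)$, and $W^2(\rho Q_r,\rho Q_{r'})\le2G(f)$ whenever $|r-r'|\le1$.
\item[(c)] $\int_0^\tau J\le4G_\tau(f_0)+4\int_0^\tau\norm u^2$.
\item[(d)] $G(f_t)\lesssim\int_{t-1}^t(J+\norm u^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Only $G_\tau\le\tau G$ needs proof. Given $\sigma$, use the point at fraction $1/\tau$ of the geodesic from $\rho$ to $\sigma$ as a competitor for $G$. Convexity of $F$ and $H\ge F(\rho)$ give $G\ge\tau^{-1}\{H-F(\sigma)-W^2(\rho,\sigma)/(2\tau)\}$.

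(b) By \eqref{eq:odspeed}, $F(\rho)-F(\rho Q_1)\le G+\frac12(F(\rho)-F(\rho Q_1))$. The distance bound follows from \eqref{eq:odspeed} and contraction.

(c) Let $Z\deq\int_0^\tau J$. By \eqref{eq:balance}, $W^2(\rho_0,\rho_\tau)\le\tau Z$, and
\[
\tfrac34Z-\int_0^\tau\norm u^2\le H_0-H_\tau\le H_0-F(\rho_\tau)\le G_\tau(f_0)+\tfrac12Z\,.
\]

(d) Let $Z$ now be the integral in (d), and fix $\sigma$ with $F(\sigma)<\infty$. For $r\in[t-1,t]$ we have $W(\rho_r,\sigma)\le W(\rho_t,\sigma)+\sqrt Z$ and $H_t\le H_r+Z$. Test \eqref{eq:evi} against a fixed smooth probability density supported in $(t-1,t)$, moving one derivative onto the density. Since $\norm\xi=W(\rho_r,\sigma)$, we get
\[
H_t-F(\sigma)\le C\,W(\rho_t,\sigma)\sqrt Z+CZ\le\tfrac12W^2(\rho_t,\sigma)+C'Z\,.\qedhere
\]
\end{proof}

Point masses have infinite entropy. After one unit of time, however, the available free energy is controlled by the initial mechanical energy. The proof is in \S\ref{app:point}.

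\begin{lemma}[Regularization]\label{lem:point}
Let $(f_t)_{t\in[0,1]}$ be a regular curve, let $x\in\R^d$, and put
\[
M\deq d+V(x)+\E_{f_0}\bigl[V(X)+|P|^2+|X-x|^2\bigr]+\int_0^1\norm u^2\,.
\]
Then $W^2(\rho_t,\delta_x)\lesssim M$ for $t\le1$, and $G_\tau(f_1)\lesssim M+d\log\tau$ for $\tau\ge1$.
\end{lemma}

\section{Fast-forwarding the overdamped Langevin diffusion}\label{sec:ff}

\subsection{Main result}

\begin{theorem}[Fast-forwarding]\label{thm:ff}
Under Assumption~\ref{as}, let $\gamma>0$, and let $\bmu$ have position marginal $\mu$. For all $T\ge0$, the position marginal $\mu_T$ of $\bmu\bP_T$ satisfies
\begin{equation}\label{eq:ffW}
W_2^2(\mu_T,\mu Q_{T/\gamma})\lesssim\frac{\K(\bmu)}{\gamma^2}\,.
\end{equation}
If $\gamma T\ge10$, then for every law $\nu$ on $\R^d$,
\begin{equation}\label{eq:ffKL}
\KL(\bmu\bP_T\mmid\nu Q_{T/\gamma}\otimes\cN)\lesssim\frac{\gamma\,W_2^2(\mu,\nu)}{T}+\frac{\K(\bmu)}{\gamma T}\,.
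\end{equation}
\end{theorem}

\begin{example}[Sharpness]\label{ex:sharp}
Let $d=\gamma=1$, $T\ge10$, and $V(x)=x^2/(2T)$. Take $\bmu=\pi\otimes\cN(v,1)$ with $v>0$, so that $\K(\bmu)=v^2/2$ and $\mu Q_T=\pi$. Then $\mu_T$ is $\pi$ translated by $x_T$, where $\ddot x+\dot x+x/T=0$, $x_0=0$, and $\dot x_0=v$. The two decay rates of this equation lie in $[0,2/T]$ and $[1/2,1]$, so $x_T\ge(e^{-2}-e^{-5})\,v$. Hence
\[
W_2^2(\mu_T,\pi)\gtrsim\K(\bmu)\qquad\text{and}\qquad\KL(\mu_T\mmid\pi)=\frac{x_T^2}{2T}\gtrsim\frac{\K(\bmu)}{T}\,.
\]
Taking $\bmu=\bpi$ and $\nu$ a translate of $\pi$ shows that the first term of \eqref{eq:ffKL} is also attained.
\end{example}

In the next three results, $f_t=f_0\bP_t$ is a free regular curve, so $H'=-J$.

\subsection{Uniform-in-time distance bound}

\begin{prop}[Distance to the overdamped flow]\label{prop:W}
For all $t\ge0$, $W^2(\rho_t,\rho_0Q_t)\lesssim G(f_0)$.
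\end{prop}

\begin{proof}
Write $G=G(f_0)$. Multiply \eqref{eq:evi} by $e^t$ and integrate. For each fixed $\sigma$ this gives
\begin{equation}\label{eq:memory}
\partial_t\tfrac12W^2(\rho_t,\sigma)\le e^{-t}\norm{m_0}\,W(\rho_0,\sigma)+(1-e^{-t})F(\sigma)-\int_0^te^{v-t}(H_v-3\Hp_v)\,\D v\,.
\end{equation}
We run \ref{LD} on the clock $r(t)\deq t-1+e^{-t}$, whose speed equals the coefficient of $F(\sigma)$. Put $\sigma_t\deq\rho_0Q_{r(t)}$ and $D(t)\deq\frac12W^2(\rho_t,\sigma_t)$. To bound an increment of $D$, first move $\rho_t$ using \eqref{eq:memory}, then move $\sigma_t$ using \eqref{eq:odevi}. The entropies are continuous in time and the terms $F(\sigma_t)$ cancel. The upper right derivative therefore satisfies
\[
D^+(t)\le e^{-t}\norm{m_0}\,W(\rho_0,\sigma_t)-(1-e^{-t})\Hp_t-\int_0^te^{v-t}(H_v-H_t-3\Hp_v)\,\D v\,.
\]
By Fubini's theorem and \eqref{eq:mHJ},
\[
\int_0^te^{v-t}(H_v-H_t)\,\D v=\int_0^te^{v-t}(1-e^{-v})J_v\,\D v\ge2\int_0^te^{v-t}(1-e^{-v})\Hp_v\,\D v\,.
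\]
Consequently
\[
D^+(t)\le e^{-t}\norm{m_0}\,W(\rho_0,\sigma_t)-(1-e^{-t})\Hp_t+\int_0^te^{v-t}(1+2e^{-v})\Hp_v\,\D v\,.
\]
After integration in $t$, the total weight of $\Hp_v$ is at most $(1+2e^{-v})-(1-e^{-v})=3e^{-v}$. Since $D(0)=0$,
\[
D(t)\le\norm{m_0}\int_0^\infty e^{-v}\,W(\rho_0,\sigma_v)\,\D v+3\int_0^\infty e^{-v}\Hp_v\,\D v\,.
\]
Lemma~\ref{lem:G} gives $\norm{m_0}^2\le2G$, $W(\rho_0,\sigma_v)\le(1+v)\sqrt{2G}$, and $\int_0^n\Hp\le2nG$ for $n\ge1$. So $D(t)\lesssim G$. Finally, $|r(t)-t|\le1$ implies $W^2(\sigma_t,\rho_0Q_t)\le2G$.
\end{proof}

\subsection{Decay of the dissipation}

Along \ref{LD} the entropy is convex in time, so its dissipation decays like $1/T$. Along \ref{ULD} the dissipation can oscillate, but the same decay holds on average over unit intervals.

\begin{lemma}[Decay of the dissipation]\label{lem:slope}
For $T\ge1$, we have $G(f_T)\lesssim H_{T-1}-H_T\lesssim(H_0-H_T)/T$.
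\end{lemma}

\begin{proof}
The first inequality is Lemma~\ref{lem:G}(d). For the second we may assume $T\ge2$. Put $y(\ell)\deq H_{T-\ell}-H_T$, which is nondecreasing, and $Y(\ell)\deq\int_0^\ell y$. Apply \eqref{eq:evi} with $\sigma=\rho_T$. Then $D(T)=D'(T)=0$ and $F(\sigma)\le H_T$, so integration over $[T-\ell,T]$ gives
\begin{equation}\label{eq:HH}
Y(\ell)\le D(T-\ell)+D'(T-\ell)+\tfrac32y(\ell)\,.
\end{equation}
By \eqref{eq:balance}, $D(T-\ell)\le\ell y(\ell)/2$ and $D'(T-\ell)\le\sqrt{\ell\,y(\ell)\,J_{T-\ell}}$. Given a real $n\in[1,T]$, choose $\ell\in[n-1,n]$ with $J_{T-\ell}\le y(n)$, which the mean value theorem allows. Then
\[
Y(n)\le Y(\ell)+y(n)\le\bigl(\tfrac n2+\sqrt n+\tfrac52\bigr)\,y(n)\le\tfrac12(n+7\sqrt n)\,Y'(n)\,.
\]
This says that $Y(n)/(\sqrt n+7)^4$ is nondecreasing on $[1,T]$. Hence $y(1)\le Y(2)\lesssim Y(T)/T^2\le y(T)/T$.
\end{proof}

\subsection{From distance to KL divergence}

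\begin{prop}[KL bound for regular laws]\label{prop:KL}
For $T\ge4$ and every law $\nu$ on $\R^d$,
\[
\KL(f_T\mmid\nu Q_T\otimes\cN)\lesssim\frac1T\Bigl\{W^2(\rho_0,\nu)+G(f_0)+\frac{W^2(\rho_0,\rho_0Q_T)}{T}\Bigr\}\,.
\]
\end{prop}

\begin{proof}
Let $k\deq G(f_0)+W^2(\rho_0,\rho_0Q_T)/T$. Use \eqref{eq:HH} with $\ell=T$, Lemma~\ref{lem:G}(a,c), and Proposition~\ref{prop:W}:
\[
\tfrac T4\,(H_{T/4}-H_T)\le Y(T)\lesssim W^2(\rho_0,\rho_T)+TG(f_0)\lesssim Tk\,.
\]
Lemma~\ref{lem:slope}, applied from time $T/4$, now gives $G(f_{T/2})+G(f_T)\lesssim k/T$.

Put $\sigma\deq\rho_{T/2}Q_{T/2-1}$. We move \ref{LD} from $\nu$ to $\rho_T$ in four steps, each bounded by Lemma~\ref{lem:cost}(c):
\begin{align*}
\cC^Q_{T/2}(\nu\to\nu Q_{T/2})&\le0\,,\\
\cC^Q_{T/2-1}(\nu Q_{T/2}\to\sigma)&\lesssim W^2(\nu Q_{T/2},\rho_{T/2})/T\lesssim\bigl(W^2(\nu,\rho_0)+G(f_0)\bigr)/T\,,\\
\cC^Q_{1/2}(\sigma\to\rho_TQ_{1/2})&\le W^2(\sigma,\rho_T)/2\lesssim G(f_{T/2})\,,\\
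\cC^Q_{1/2}(\rho_TQ_{1/2}\to\rho_T)&\le F(\rho_T)-F(\rho_TQ_{1/2})\le2G(f_T)\,.
\end{align*}
The second line uses contraction and Proposition~\ref{prop:W}. The third uses that proposition from time $T/2$, and the last two use Lemma~\ref{lem:G}(b). The durations sum to $T$, so Lemma~\ref{lem:cost}(a) bounds $\KL(\rho_T\mmid\nu Q_T)$ by the sum of the four costs. By the chain rule, the momentum adds $\Hp_T\le G(f_T)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ff}]
If $\bmu$ has finite entropy, we may assume that $\bmu=f_0$ is regular (\S\ref{app:approx}). Then $G(f_0)\le\K(\bmu)$, and $W^2(\rho_0,\rho_0Q_T)/T\le\K(\bmu)$ by \eqref{eq:odspeed}. Propositions~\ref{prop:W} and~\ref{prop:KL} give the theorem.

For $\bmu=\delta_{x,p}$, take $f_0$ regular and close to $\bmu$ in $W$, so that $M\lesssim\K(\bmu)$ in Lemma~\ref{lem:point}. That lemma, \eqref{eq:odpoint}, and contraction give
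\[
G(f_1)\lesssim M\,,\qquad W^2(\rho_t,\delta_xQ_t)\lesssim M\ \ (t\le1)\,,\qquad W^2(\rho_1,\rho_1Q_{T-1})\lesssim TM\ \ (T\ge1)\,.
\]
In particular $W^2(\rho_1,\nu Q_1)\lesssim W^2(\delta_x,\nu)+M$. Apply both propositions from time $1$, with $\nu Q_1$ in place of $\nu$, and let $f_0\to\bmu$.
\end{proof}

\section{Harnack inequalities at every friction}\label{sec:harnack}

\subsection{Main result}

\begin{theorem}[Ballistic Harnack inequalities]\label{thm:harnack}
Under Assumption~\ref{as}, let $\gamma>0$ and $\gamma T\ge10$.
\begin{enumerate}
\item[(i)] If $\bmu,\bnu$ have finite entropy relative to $\bpi$, then
\[
\KL(\bmu\bP_T\mmid\bnu\bP_T)\lesssim\frac{\gamma\,W_2^2(\mu,\nu)}{T}+\bigl(\K(\bmu)+\K(\bnu)\bigr)\,\frac{\log(\gamma T)}{\gamma T}\,.
\]
\item[(ii)] There is a universal $C$ such that, if $q\ge1$ and $\gamma T\ge Cq^2\log(2q)$, then for all $z=(x,p)$ and $\bar z=(\bar x,\bar p)$,
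\[
\Ren_q(\delta_z\bP_T\mmid\delta_{\bar z}\bP_T)\lesssim q\,\Bigl\{\frac{\gamma\,|x-\bar x|^2}{T}+\bigl(\K(\delta_z)+\K(\delta_{\bar z})\bigr)\,\frac{\log^2(\gamma T)}{\gamma T}\Bigr\}\,.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The remainder]\label{rem:remainder}
Example~\ref{ex:sharp} with $\bnu=\bpi$ shows that the second term in (i) is necessary up to the logarithm. Moreover, no bound in terms of $z-\bar z$, $\gamma$, $T$, and $d$ alone can hold uniformly in $V$. Indeed, take $V=\beta x^2/2$, $z=(1,0)$, and $\bar z=0$. Both laws are Gaussian, with a common covariance below that of $\bpi$. Their KL divergence is thus at least the mechanical energy of the mean, which is $(\frac12+o(1))\,\beta e^{-\gamma T}$ as $\beta\to\infty$.
\end{remark}

\begin{remark}[The logarithms]
Theorem~\ref{thm:ff}, Pinsker's inequality, and the triangle inequality give the same bounds for $\TV^2(\bmu\bP_T,\bnu\bP_T)$ without logarithms. We do not know whether they can be removed for KL. Since KL has no triangle inequality, Theorem~\ref{thm:harnack} needs a separate construction.
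\end{remark}

\subsection{Construction of the shifts}

We would like to apply a force proportional to the optimal displacement $\xi_t$ between the current position marginal and a target. This force is rough and depends on the law. The next lemma implements it by holding smooth forces fixed over short intervals, as in sample-and-hold control. The proof is in \S\ref{app:feedback}.

\begin{lemma}[Implementing the shift]\label{lem:feedback}
Let $f_0$ be regular and let $(\sigma_t)_{t\in[0,\tau]}$ be $W$-continuous. Let $\eta,\zeta\colon[0,\tau]\to[0,\infty)$ be continuous, $\lambda>0$, and $\eps\in(0,1]$. There is a regular curve from $f_0$ with $a_t=-\lambda s_t-\nabla U_t$, where $U_t\in C_c^\infty(\R^d)$ is piecewise constant in $t$, such that
\begin{equation}\label{eq:feedback}
\ip{\xi_t,\nabla U_t}\ge(\eta_tW_t+\zeta_t)\,W_t-\eps\,,\qquad\norm{\nabla U_t}\le\eta_tW_t+\zeta_t+\eps\,.
\end{equation}
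Here $W_t\deq W(\rho_t,\sigma_t)$. Moreover, $H_t$ and $W_t$ are bounded uniformly in $t$ and $\eps$.
\end{lemma}

If $\zeta=0$, expanding the square in \eqref{eq:feedback} shows that $\norm{\nabla U_t-\eta_t\xi_t}\to0$ uniformly as $\eps\to0$. By the uniform bounds on $H_t$ and $W_t$, every error that $\eps$ causes in the differential inequalities below also tends to zero uniformly. We therefore write those inequalities with $\eps=0$. When the lemma is used in infinitely many stages, we choose $\eps$ in each stage so that the total error is arbitrarily small.

\subsection{Last step: hitting a nearby law}

\begin{lemma}[Last step]\label{lem:last}
For regular laws $f,g$ with position marginals $\rho,\tilde\rho$,
\[
\cC_2(f\to g)\lesssim\bigl(H(f)-H(g)\bigr)_++W^2(\rho,\tilde\rho)+G(g)\,.
\]
\end{lemma}

\begin{proof}
\emph{An intermediate law.} Let $\sigma$ minimize $F(\cdot)+\frac12W^2(\tilde\rho,\cdot)$; a minimizer exists by tightness and lower semicontinuity. Put $w\deq W(\tilde\rho,\sigma)$. Perturb $\sigma$ along the geodesic toward an arbitrary $\rho'$, and then along the geodesic toward $\tilde\rho$. Convexity of $F$ gives
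\begin{equation}\label{eq:prox}
F(\rho')\ge F(\sigma)-w\,W(\rho',\sigma)\,,\qquad w^2\le F(\tilde\rho)-F(\sigma)\,.
\end{equation}
Since $H(g)-F(\sigma)=G(g)+w^2/2$, both $w^2$ and $H(g)-F(\sigma)$ are at most $2G(g)$.

\emph{One stage.} Fix $\lambda\ge1$ and use Lemma~\ref{lem:feedback} with the constant target $\sigma$, $\eta=\lambda^2$, and $\zeta=0$. Thus $a=-\lambda s-\lambda^2\xi$. With $D=\frac12W^2(\rho_t,\sigma)$, define
\[
\cE_\lambda\deq H-F(\sigma)+2\lambda^2D+w^2/\lambda^2\,,\qquad L\deq2\cE_\lambda-\lambda^2D+\lambda D'\,.
\]
By \eqref{eq:prox} and Young's inequality, $\cE_\lambda\ge\Hp+\frac32\lambda^2D$. Also $\lambda|D'|\le\lambda^2D+\Hp$. It follows that
\[
\tfrac23\cE_\lambda\le L\le3\cE_\lambda\,,\qquad\cE_{2\lambda}\le5\cE_\lambda\,.
\]
From \eqref{eq:balance} and \eqref{eq:evi},
\[
(H+\lambda^2D)'=-\lambda J\,,\qquad(D'+\lambda D)'\le-\cE_\lambda+w^2/\lambda^2+\tfrac32J\,.
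\]
Twice the first relation plus $\lambda$ times the second gives
\begin{equation}\label{eq:stage}
L'\le-\tfrac\lambda2J-\lambda\cE_\lambda+w^2/\lambda\,.
\end{equation}

\emph{All stages.} For $i=0,1,\dots$, run this dynamics with $\lambda_i\deq30\cdot2^i$ for time $15/\lambda_i$. The durations sum to $1$. Let $e_i$ be the value of $\cE_{\lambda_i}$ at the start of stage $i$. Gr\"onwall's inequality in \eqref{eq:stage} gives
\[
e_{i+1}\le\tfrac{45}2\bigl(e^{-5}e_i+w^2/\lambda_i^2\bigr)\le\tfrac14e_i+23\,w^2/\lambda_i^2\,,
\]
so $\sum_i\lambda_ie_i\lesssim e_0+w^2$. During stage $i$ we have $\norm a^2+J\lesssim\lambda_i^2(J+\cE_{\lambda_i})$. By \eqref{eq:stage}, its integral over the stage is $\lesssim\lambda_ie_i+w^2/\lambda_i$. Therefore
\begin{equation}\label{eq:action}
\int_0^1(\norm a^2+J)\lesssim e_0+w^2\lesssim\bigl(H(f)-H(g)\bigr)_++W^2(\rho,\tilde\rho)+G(g)\,.
\end{equation}
Since $e_i\to0$, both $D$ and $\Hp$ tend to zero at the ends of the stages. The laws at those times converge weakly to $\sigma\otimes\cN$. By Lemma~\ref{lem:cost}(a,b), the right side of \eqref{eq:action} bounds $\cC_1(f\to\sigma\otimes\cN)$.

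\emph{Time reversal.} The substitution $(t,p)\mapsto(-t,-p)$ preserves \eqref{eq:curve}, $\norm a$, $J$, and $H$. Run the same construction from the momentum flip of $g$ and reverse it. Lemma~\ref{lem:cost}(a,b) then gives $\cC_1(\sigma\otimes\cN\to g)\lesssim G(g)$. Add the two costs.
\end{proof}

\subsection{Tracking a moving target}

To obtain R\'enyi bounds we let the target carry its own control. The cost of that control must be reproduced with a factor close to $1$.

\begin{prop}[Tracking]\label{prop:track}
Let $T\ge8$, and let $(g_r)_{r\in[0,T]}$ be a regular curve with a single piece and with control $\tilde u$. Let $f_0$ be regular, and put
\[
A\deq\frac14\int_0^T\norm{\tilde u}^2\,,\qquad B\deq G_T(f_0)+G_T(g_0)+A\,.
\]
There is a universal $C$ such that for all $\delta\in(0,1]$,
\[
\cC_T(f_0\to g_T)\le(1+\delta)A+\frac C{\delta T}\bigl\{W^2(\rho_0,\tilde\rho_0)+B\log T\bigr\}\,.
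\]
\end{prop}

\begin{proof}
\emph{The meeting time.} Let $j(r)\deq\tilde J_r+\norm{\tilde u_r}^2$. By Lemma~\ref{lem:G}(c), $\int_0^Tj\lesssim B$. Averaging over $t_*\in[T/2,3T/4]$, we find $t_*$ such that $r_*\deq t_*+2$ satisfies
\begin{equation}\label{eq:good}
I\deq\int_0^{r_*}\frac{j(r)}{r_*-r+60}\,\D r\lesssim\frac{B\log T}T\,.
\end{equation}
Lemma~\ref{lem:G}(d) gives $G(g_{r_*})\lesssim I$.

\emph{The auxiliary curve.} For $t\in[0,t_*]$ set
\[
\eta_t\deq\frac1{t_*-t+60}\,,\qquad\theta_t\deq\sqrt{1-5\eta_t}\,,\qquad r(t)\deq r_*-\int_t^{t_*}\theta\,.
\]
Then $\eta'=\eta^2$, $\frac12\le\theta\le1$, and $|\theta^2-\theta-\theta'|\le6\eta$. Also $2\le r(0)\lesssim\log T$. Since $r_*-r(t)\le t_*-t$, we have $\int_0^{t_*}\eta_t\,j(r(t))\,\D t\le2I$.

Let $(f_t)$ be the curve of Lemma~\ref{lem:feedback} with $\lambda=1$, target $\tilde\rho_{r(t)}$, and $\zeta_t\deq\theta_t^2\norm{\tilde u_{r(t)}}$. Its control is $u=-\nabla U$. Put
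\[
D\deq\tfrac12W^2(\rho_t,\tilde\rho_{r(t)})\,,\qquad\Delta\deq H(f_t)-H(g_{r(t)})\,,
\]
and write $j$ for $j(r(t))$.

\emph{A Lyapunov function.} By \eqref{eq:feedback}, $\ip{\xi,u}-\theta^2\ip{\xi,\tilde u}\le-2\eta D$. Also $F(\rho)-F(\tilde\rho)\ge\Delta-J/2$. Hence \eqref{eq:two} gives
\begin{align*}
D''+D'&\le-2\eta D+(\theta^2-\theta-\theta')\ip{\xi,\tilde m}-5\eta\Delta+\tfrac52J+2j\\
&\le-2\eta D+18\eta^2D-5\eta\Delta+\tfrac52J+3j\,.
\end{align*}
By \eqref{eq:balance} and \eqref{eq:feedback},
\[
\Delta'\le-\tfrac12J+\tfrac12\norm u^2+\tfrac32j\le-\tfrac12J+2\eta^2D+\tfrac52j\,.
\]
So $L\deq D'+D+5\Delta$ satisfies $L'\le-2\eta D+28\eta^2D-5\eta\Delta+16j$. Set $\Phi\deq\eta L-\eta^2D$. In $\Phi'$ the terms in $D'$ cancel, and the choice of $\theta$ makes the terms in $\Delta$ cancel as well. Since $\eta\le1/60$,
\begin{equation}\label{eq:Phi}
\Phi'\le-\tfrac12\eta^2D+16\,\eta j\,,\qquad\text{so}\qquad\Phi(t_*)+\frac12\int_0^{t_*}\eta^2D\le\Phi(0)+32I\,.
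\end{equation}

\emph{The endpoints.} At every time, \eqref{eq:mHJ} gives
\begin{equation}\label{eq:Dprime}
|D'|\le\tfrac12D+4\Hp(f_t)+4G(g_{r(t)})\,.
\end{equation}
At $t=0$ we have $D\lesssim W^2(\rho_0,\tilde\rho_0)+r(0)B$ by \eqref{eq:balance}. The definition of $G$ gives $\Delta\le G(f_0)+D$, and Lemma~\ref{lem:G}(a,d) gives $\Hp(f_0)+G(g_{r(0)})\lesssim B$. Hence
\[
\Phi(0)_++I\lesssim\Xi\deq\frac{W^2(\rho_0,\tilde\rho_0)+B\log T}{T}\,.
\]
At $t=t_*$ write $G_*\deq G(g_{r_*})$. Using $\rho_{t_*}$ as a competitor in $G_{20}(g_{r_*})\le20G_*$, we find
\[
0\le\Hp(f_{t_*})\le\Delta+20G_*+D/20\,.
\]
This bounds both $\Hp(f_{t_*})$ and the negative part of $\Delta$. Together with \eqref{eq:Dprime} it gives
\[
60\,\Phi(t_*)=D'+\tfrac{59}{60}D+5\Delta\ge\tfrac15D+\Delta_+-104\,G_*\,.
\]
Substituting both endpoint bounds into \eqref{eq:Phi},
\begin{equation}\label{eq:track}
\int_0^{t_*}\eta^2D+D(t_*)+\Delta(t_*)_++G_*\lesssim\Xi\,.
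\end{equation}

\emph{The total cost.} We have $\int_0^{t_*}\zeta^2\,\D t\le\int_0^{r_*}\norm{\tilde u}^2\,\D r$. Lemma~\ref{lem:cost}(b), \eqref{eq:feedback}, and Young's inequality give
\[
\cC_{t_*}(f_0\to f_{t_*})\le\frac{1+\delta}4\int_0^{r_*}\norm{\tilde u}^2+\frac1\delta\int_0^{t_*}\eta^2D\,.
\]
Lemma~\ref{lem:last} and \eqref{eq:track} give $\cC_2(f_{t_*}\to g_{r_*})\lesssim\Xi$. Following $g$ for the remaining time $T-r_*$ costs at most $\frac14\int_{r_*}^T\norm{\tilde u}^2$. Add the three costs.
\end{proof}

\subsection{KL and R\'enyi bounds}

\begin{proof}[Proof of Theorem~\ref{thm:harnack}]
(i) We may assume that $\bmu,\bnu$ are regular. Apply Proposition~\ref{prop:track} with $g_r=\bmu\bP_r$, $f_0=\bnu$, and $\delta=1$. Here $A=0$ and $B\le\K(\bmu)+\K(\bnu)$. Conclude with Lemma~\ref{lem:cost}(a).

(ii) Since $\Ren_q$ increases with $q$, we may assume $q\ge2$. Put $q^*\deq q/(q-1)$ and fix $\varphi\in\cT$. Take regular laws $\bmu_n\to\delta_z$ and $\bnu_n\to\delta_{\bar z}$ in $W$. Define the probability measures
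\[
g_r\propto(\bP_{T-r}\varphi)\,(\bmu_n\bP_r)\,,\qquad0\le r\le T\,.
\]
The forward and backward equations show that $(g_r)$ is a regular curve with control $\tilde u_r=2\nabla_p\log\bP_{T-r}\varphi$. For this control, \eqref{eq:fleming} is an equality, so
\begin{equation}\label{eq:doob}
A\deq\frac14\int_0^T\norm{\tilde u}^2=\int\log\varphi\,\D g_T-\int\log\bP_T\varphi\,\D g_0\,.
\end{equation}
The density of $g_0$ with respect to $\bmu_n$ is bounded uniformly in $n$, so $g_0\to\delta_z$ in $W$.

Let $k\deq\K(\delta_z)+\K(\delta_{\bar z})$. Run $\bnu_n$ freely for one unit of time, at no cost, to get $f_1$. For large $n$, Lemma~\ref{lem:point} applied to both curves gives
\[
W^2(\rho_1,\tilde\rho_1)\lesssim|x-\bar x|^2+k+A\,,\qquad G_T(f_1)+G_T(g_1)\lesssim k\log T+A\,.
\]
Apply Proposition~\ref{prop:track} on $[1,T]$ with $\delta=1/(2q)$:
\[
\cC_T(\bnu_n\to g_T)\le\Bigl(1+\frac1{2q}+\frac{Cq\log T}T\Bigr)A+S\,,\qquad S\deq\frac{Cq}{T}\bigl(|x-\bar x|^2+k\log^2T\bigr)\,.
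\]
Under the hypothesis on $T$, the coefficient of $A$ is at most $1+1/q\le q^*$. Test the cost with $\varphi^{q^*}$ and substitute \eqref{eq:doob}. The terms $q^*\int\log\varphi\,\D g_T$ cancel, leaving
\[
q^*\int\log\bP_T\varphi\,\D g_0\le\int\log\bP_T(\varphi^{q^*})\,\D\bnu_n+S\,.
\]
Letting $n\to\infty$ gives the power Harnack inequality
\[
\bigl(\bP_T\varphi(z)\bigr)^{q^*}\le e^S\,\bP_T(\varphi^{q^*})(\bar z)\,.
\]
It extends by approximation to all bounded measurable $\varphi\ge0$. By duality of $L^q$ and $L^{q^*}$, it is equivalent to $\Ren_q(\delta_z\bP_T\mmid\delta_{\bar z}\bP_T)\le S$.
\end{proof}

\section{Application to sampling}\label{sec:app}

We use the following result, which is Theorem 2.3 and Proposition 3.1 of \cite{CCRZ26} with $q=2$.

\begin{lemma}[One step of ULD \cite{CCRZ26}]\label{lem:fors}
Suppose $-\beta I\preceq\nabla^2V\preceq\beta I$, and put $R(z)\deq|p|^2+|\nabla V(x)|^2/\beta+d$. Let $\delta\in(0,1/2]$ and $\iota\deq2+\log(1/\delta)$. Suppose that, for a universal $C$,
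\[
\gamma h\le1\,,\qquad h^3\le\frac{\gamma}{C\beta^2R(z)\,\iota}\,,\qquad h^2\le\frac1{C\beta\iota}\,.
\]
Then $O(1)$ expected gradient queries suffice to sample a law within $\chi^2$-divergence $\delta$ of $\delta_z\bP_h$.
\end{lemma}

\begin{theorem}[Simulating LD in sublinear time]
Under Assumption~\ref{as}, suppose $\nabla^2V\preceq\beta I$. Let $\tau>0$, $\eps\in(0,1/2)$, and $K\ge1$. Given one sample from a law $\mu$ with $\KL(\mu\mmid\pi)\le K$, one can sample a law within total variation distance $\eps$ of $\mu Q_\tau$ using, in expectation,
\[
\widetilde O\Bigl((\beta\tau)^{2/3}\,\Bigl(\frac K{\eps^2}\Bigr)^{1/3}\Bigl(d+\frac K\eps\Bigr)^{1/3}+\frac K{\eps^2}\Bigr)
\]
gradient queries.
\end{theorem}

\begin{proof}
Put $\Gamma\deq CK/\eps^2$, $\gamma\deq\sqrt{\Gamma/\tau}$, and $T\deq\sqrt{\Gamma\tau}$. Start \ref{ULD} from $\mu\otimes\cN$. For large $C$, Theorem~\ref{thm:ff} and Pinsker's inequality show that the law of $X_T$ is within $\eps/3$ of $\mu Q_\tau$. We simulate $Z_t=(X_t,P_t)$ in $N$ steps of length $h=T/N$.

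The score of $\pi$ is sub-Gaussian by a standard argument: integrating $V(x-v)\le V(x)-v\cdot\nabla V(x)+\beta|v|^2/2$ gives $\E_\pi e^{v\cdot\nabla V}\le e^{\beta|v|^2/2}$. Hence $\bpi(R>r)\le e^{-cr}$ for $r\ge Cd$. Consider the event $\max_{n<N}R(Z_{nh})>r$. Under the stationary path law its probability is at most $Ne^{-cr}$. Our path law has relative entropy at most $K$ with respect to the stationary one. By data processing, it gives this event probability at most $(K+\log2)/(cr-\log N)$. This is at most $\eps/3$ for $r=C(d+K/\eps+\log N)$.

Apply Lemma~\ref{lem:fors} at each step with $\delta=(\eps/3N)^2$, and stop if $R>r$. A step-by-step coupling with the exact process shows that the total error is at most $\eps$. The conditions on $h$ hold with
\[
N=\widetilde O\bigl(\Gamma+(\beta\tau)^{2/3}(\Gamma r)^{1/3}+\sqrt{\Gamma\beta\tau}\bigr)\,.
\]
The third term is at most the sum of the first two, by the weighted AM--GM inequality.
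\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:prelim}}

\subsection{Approximation}\label{app:approx}

The left sides of Theorems~\ref{thm:ff} and~\ref{thm:harnack} are jointly weakly lower semicontinuous in the two laws. It therefore suffices to approximate the data so that the laws at time $T$ converge weakly and the right sides do not increase in the limit.

\emph{The potential.} Let $V_n$ be the Moreau envelope of $V$ with parameter $1/n$, convolved with a symmetric mollifier of radius $1/n$. It is convex and smooth, with bounded derivatives of every order $\ge2$. We have $V_n\to V$ pointwise, $0\le V_n\le V+1/n$, and $V_n\ge c|x|-C$ uniformly in $n$ for some $c>0$. So the minima and normalizing constants converge, and the limit superior of $\K$ computed with $V_n$ is at most $\K$ computed with $V$. By convexity, $\nabla V_n\to\nabla V$ locally uniformly. The limiting equations have locally Lipschitz drift and do not explode. Their solutions with a common Brownian motion therefore converge almost surely.

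\emph{The initial law.} Given $\bmu=h\bpi$ with finite entropy, truncate $h$ in height and support, mollify it, add a small constant, and normalize. This gives regular laws converging to $\bmu$ in $W$ and in entropy. A point mass is the $W$-limit of smooth bumps mixed with a vanishing multiple of $\bpi$. In both cases the laws at time $T$ converge weakly, by the Feller property.

\subsection{Proof of Lemma~\ref{lem:second}}\label{app:second}

Let $\Sigma(x)$ be the covariance of $P$ given $X=x$, and let $\bar a(x)\deq\E_f[a\mid X=x]$. By regularity, $m$ and $\Sigma$ are bounded with bounded derivatives, and $\Sigma$ is uniformly positive definite. The first two moments of \eqref{eq:curve} give
\[
\partial_t\rho+\dv(\rho m)=0\,,\qquad b\deq\partial_tm+(m\cdot\nabla)m=\bar a-\nabla V-\frac{\dv(\rho\Sigma)}\rho\,.
\]
The field $b$ grows at most linearly.

\emph{A static inequality.} Let $S$ be the Brenier map from $\rho$ to $\sigma$, so that $\xi=\mathrm{id}-S$. We claim that
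\begin{equation}\label{eq:static}
\ip{\xi,b}\le\ip{\xi,a}+F(\sigma)-F(\rho)+2\Hp-\norm m^2\,.
\end{equation}
The distributional derivative of $S$ is a positive semidefinite matrix-valued measure. Let $\nabla S$ be the density of its absolutely continuous part. Integrate by parts with a cutoff, discard the singular part, which has the favorable sign, and remove the cutoff using $\xi\in L^2(\rho)$. This gives
\begin{align*}
-\int\xi\cdot\dv(\rho\Sigma)&\le\E_\rho\bigl[\tr\Sigma-\tr(\Sigma\nabla S)\bigr]\\
&\le\E_\rho\bigl[\tr\Sigma-d-\log\det\Sigma\bigr]-\E_\rho\log\det\nabla S\,.
\end{align*}
The second step applies $\tr A\ge d+\log\det A$ to $A=\Sigma^{1/2}\,\nabla S\,\Sigma^{1/2}$. Gaussians minimize $\KL(\cdot\mmid\cN)$ for a given mean and covariance, so the first expectation is at most $2\Hp-\norm m^2$. The Monge--Amp\`ere identity $\rho=(\sigma\circ S)\det\nabla S$ holds $\rho$-almost everywhere, so
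\[
-\E_\rho\log\det\nabla S=\int\sigma\log\sigma-\int\rho\log\rho\,.
\]
Convexity of $V$ gives $-\ip{\xi,\nabla V}\le\E_\sigma V-\E_\rho V$. Summing proves \eqref{eq:static}.

\emph{The second variation.} We prove (b). At time $t$, move the optimal pair $(X,Y)$ along the flows of $m$ and of $\theta\tilde m$. This couples the two marginals at time $t+\eps$, so
\begin{align*}
D(t+\eps)\le D(t)&+\eps\,\E[\xi\cdot(m-\theta\tilde m)]\\
&+\frac{\eps^2}2\,\E\bigl[|m-\theta\tilde m|^2+\xi\cdot(b-\theta^2\tilde b-\theta'\tilde m)\bigr]+o(\eps^2)\,.
\end{align*}
This holds away from the finitely many junction times. The first-order expansion holds at all times with a uniform remainder $O(\eps^2)$, so $D$ is semiconcave. The first-order coefficient is continuous in $t$, by uniqueness and stability of optimal plans. Thus $D$ is $C^1$ with the stated derivative. The singular part of $D''$ is nonpositive, so the second-order coefficient bounds $D''$ in distributions.

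Now apply \eqref{eq:static} to $f$ with target $\tilde\rho$, and to $g$ with target $\rho$, for which the displacement is $-\xi$. We obtain \eqref{eq:two} with its last two terms replaced by
\[
2\Hp(f)+2\theta^2\Hp(g)-2\theta\,\E[m\cdot\tilde m]\,.
\]
By \eqref{eq:mHJ} this is at most $2J+2\tilde J$. For (a), keep $Y$ fixed and apply \eqref{eq:static} once. This gives $D''\le\ip{\xi,a}+F(\sigma)-F(\rho)+2\Hp$, which is \eqref{eq:evi}.\qed

\subsection{Proof of Lemma~\ref{lem:point}}\label{app:point}

\emph{Moments.} Gaussian integration by parts gives $\ip{p,s}=\E|P|^2-d$. Hence
\[
\frac{\D}{\D t}\,\E\bigl[V(X)+\tfrac12|P|^2\bigr]=\ip{p,u}+d-\E|P|^2\le d+\norm u^2\,.
\]
So $\E|P|^2\lesssim M$ and $W^2(\rho_t,\delta_x)\lesssim M$ on $[0,1]$. Define
\[
\Lambda(\tau)\deq\min_{\sigma'}\Bigl\{F(\sigma')+\frac{W^2(\delta_x,\sigma')}{2\tau}\Bigr\}=-\log\int e^{-|y-x|^2/(2\tau)}\,\pi(\D y)\,.
\]
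Let $\sigma\propto e^{-|\cdot-x|^2/2}\pi$ be the minimizer for $\tau=1$. Integration by parts gives $\E_\sigma[(Y-x)\cdot(\nabla V(Y)+Y-x)]=d$. Since $(y-x)\cdot\nabla V(y)\ge-V(x)$, we get $W^2(\delta_x,\sigma)\le d+V(x)$. For $D=\frac12W^2(\rho_t,\sigma)$, it follows that $D+|D'|\lesssim M$ on $[0,1]$.

\emph{Entropy.} For $\eps\in(0,1]$, apply the log-Sobolev inequality of $\cN(0,\eps I)$ to the conditional laws of $P$. Using $\norm{s-p}^2\le J+2d$, we get
\[
\Hp\le\tfrac\eps2J+\tfrac12\E|P|^2+\tfrac d2\log(1/\eps)\le\eps J+CM/\eps\,.
\]
By \eqref{eq:balance}, $H'\le-\frac12J+\frac12\norm u^2$. So $H_t\le H_r+M$ for $r\le t$, and $\int_{t/2}^tJ\le2(H_{t/2}-H_t)+M$. Test \eqref{eq:evi} against a probability density $\chi$ supported in $(t/2,t)$ with $\chi\lesssim1/t$ and $|\chi'|\lesssim1/t^2$. Since $\ip{\xi,a}=\ip{\xi,u}-D'$, this gives
\[
H_t-F(\sigma)\le\frac{CM}t+\frac{CM}\eps+\frac{C\eps}t\,(H_{t/2}-H_t)_+\,.
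\]
Put $y(t)\deq(H_t-F(\sigma))_+$. If $y(t)>0$, then $(H_{t/2}-H_t)_+\le y(t/2)$. Taking $\eps=ct$ with $c$ small gives
\[
y(t)\le\tfrac14\,y(t/2)+CM/t\qquad(0<t\le1)\,.
\]
The function $y$ is bounded because the curve is regular. Multiplying by $t$ and taking the supremum gives $\sup_tt\,y(t)\lesssim M$. Hence $H_1\le F(\sigma)+CM\le\Lambda(1)+CM$.

\emph{Available free energy.} For every $\sigma'$ we have $W^2(\rho_1,\sigma')\ge\frac12W^2(\delta_x,\sigma')-CM$. Therefore
\[
G_\tau(f_1)\le\Lambda(1)-\Lambda(2\tau)+CM\,.
\]
Convexity and $V\ge0$ imply $V(x+v)\le V(x)+V(x+\sqrt{2\tau}\,v)$. Substituting $y=x+\sqrt{2\tau}\,v$ in the integral defining $\Lambda(2\tau)$ gives $\Lambda(1)-\Lambda(2\tau)\le V(x)+\frac d2\log(2\tau)$.\qed

\section{Proofs for Section~\ref{sec:harnack}}

\subsection{Proof of Lemma~\ref{lem:feedback}}\label{app:feedback}

\emph{An a priori bound.} As long as \eqref{eq:feedback} holds, \eqref{eq:balance} gives
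\[
H'\le\frac{\norm{\nabla U_t}^2}{4\lambda}\le C_0\bigl(1+W^2(\rho_t,\rho_0)\bigr)\le C_1\Bigl(1+\int_0^tH\Bigr)\,.
\]
Here $C_0,C_1$ depend on the data, but not on $\eps$ or on the number of pieces. By Gr\"onwall's inequality $H_t\le B$ for a constant $B$ of the same kind. So $\rho_t$ has $W$-speed at most $\sqrt{2B}$, and $W_t$ is bounded.

\emph{A local choice of force.} The set $\mathcal X\deq\{(t,\rho):t\in[0,\tau],\ F(\rho)\le B+1\}$ is complete for the metric $|t-t'|+W(\rho,\rho')$. At each point of $\mathcal X$, some $U\in C_c^\infty$ satisfies \eqref{eq:feedback} strictly. If $W(\rho,\sigma_t)=0$, take $U=0$. Otherwise choose $\nabla U$ close to $(\eta_t+\zeta_t/W(\rho,\sigma_t))\,\xi$ in $L^2(\rho)$. This is possible because optimal displacements lie in the closure of the gradients of test functions \cite[\S8.5]{AGS08}.

For fixed $U$, all terms in \eqref{eq:feedback} are continuous on $\mathcal X$, by uniqueness and stability of optimal plans. Let $\delta(t,\rho)$ be the supremum of the radii $r\le1$ for which a single $U$ satisfies \eqref{eq:feedback} on the ball of radius $r$ about $(t,\rho)$ in $\mathcal X$. Then $\delta$ is positive and $1$-Lipschitz.

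\emph{The construction.} At the current state, choose $U$ that works on the ball of radius $\delta/2$. Run \ref{ULD} with potential $V+U$ and friction $\lambda$ for time $\delta/(4+2\sqrt{2B})$, or until time $\tau$. By the a priori bound and continuity of $H$, the state stays in that ball, so \eqref{eq:feedback} holds throughout. Repeat. If there were infinitely many steps, their lengths would tend to zero while the states converged in $\mathcal X$. This contradicts the positivity and continuity of $\delta$. So time $\tau$ is reached in finitely many steps.\qed

\end{document}
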